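\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Semi-local analysis of Gauss-Newton like methods under a weak majorant condition: a resolution limit, and optimal dimension-free complexity in the H\"older case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a semi-local analysis of inexact Gauss-Newton like methods for injective-overdetermined systems in real Hilbert spaces. The residual need not vanish, and the derivative of the majorant function $f$ need not be convex. Under a smallness condition at the initial point, the iterates approach a ball whose radius is determined by $f$ and by a bound $c$ on the residual. For concave $f'$ this ball is unavoidable: a theorem of Kantorovich type holds only if $f'$ is Lipschitz. Moreover, up to a factor $1+o(1)$ in $c$, no method using a dimension-independent number of values and derivatives, even a randomized one, locates a least-squares solution more precisely than the Gauss-Newton method in the worst case. For normalized problems with $p$-H\"older derivative, $0<p<1$, the dimension-free cost of reducing the Gauss-Newton step below $\eps$ has the exact order $\log\log(1/\eps)+(c^{1/(1-p)}/\eps)^{(1+p)/p}$. A damped Gauss-Newton method attains it.
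\end{abstract}

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be real Hilbert spaces, $\Omega\subseteq\X$ an open set and $F:\Omega\to\Y$ a continuously differentiable map. An overdetermined system
$$
F(x)=0
$$
usually has no solution. One looks instead for a {\it least-squares solution}, that is, a stationary point of $\|F\|^2$. Where $F'$ is injective with closed image, these points are the zeros of the Gauss-Newton step
$$
S_F(x):=-F'(x)^\dagger F(x).
$$
We consider the {\it inexact Gauss-Newton like methods}
\begin{equation}\label{eq:method}
x_{k+1}=x_k+S_k,\qquad \|S_k-S_F(x_k)\|\le\theta\|S_F(x_k)\|,\qquad k=0,1,\ldots,
\end{equation}
where $0\le\theta<1$. The choice $\theta=0$ gives the Gauss-Newton method, and the methods of \cite{G2} are included (Remark~\ref{rem:incl}).

The local theorems in \cite{DeS,DS,FGO1,FGO2} allow a nonzero residual. They assume a Lipschitz derivative, analyticity, or a majorant function with convex derivative. The semi-local theorems in \cite{GO,H} need the same kind of regularity. Gon\c calves \cite{G1,G2} removed the convexity from the local theory of zero-residual problems, and so covered H\"older derivatives; see also \cite{AAM}. At the end of \cite{G2} he proposed a semi-local analysis under a condition of this weaker kind. For square systems such results are classical \cite{K}. For overdetermined systems, data at one point cannot in general certify that the residual vanishes. One must therefore face a nonzero residual and a non-Lipschitz derivative together.

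This paper treats that situation under the majorant condition
\begin{equation}\label{eq:MC}
\beta\|F'(y)-F'(x)\|\le f'(\|y-x\|)-f'(0),
\end{equation}
where $\beta\ge\|F'(x_0)^\dagger\|$. It is the case $\tau=0$ of the condition in \cite{G2}, imposed around every point because the solution is not known. The results are governed by the number
\begin{equation}\label{eq:rf}
r_f(c):=\sup\{t\ge0:\ t\le c\,[f'(t)-f'(0)]\},
\end{equation}
where $c$ bounds the residual, multiplied by $\beta$. We call it the {\it resolution limit}. It vanishes for small $c$ in the Lipschitz case. It equals $(Kc)^{1/(1-p)}$ in the H\"older case $f'(t)=Kt^p-1$, $0<p<1$. We prove the following.
\begin{enumerate}
\item Under a smallness condition at $x_0$, the sequences \eqref{eq:method} approach a ball of radius at most $r_f(3c/(1-\theta))$ which contains all nearby least-squares solutions. They converge if the residual is zero or $f'$ is convex (Theorem~\ref{th:semi}).
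\item If $f'$ is concave and not Lipschitz, no smallness of $F(x_0)$ ensures that the Gauss-Newton method converges, even in one variable. In infinite dimension it does not even ensure that a least-squares solution exists (Theorem~\ref{th:no}).
\item Let $f'$ be concave and $\beta\|F(x_0)\|\le c$, with $c\to0$. The Gauss-Newton method locates a least-squares solution to within $r_f((1+o(1))c)$. No method using a dimension-independent number of evaluations of $F$ and $F'$ can guarantee an error below $r_f((1-o(1))c)$ (Theorem~\ref{th:res}).
\item In the H\"older case we determine the dimension-free complexity of finding $x$ with $\|S_F(x)\|\le\eps$, up to constants depending on $p$. It is doubly logarithmic above the resolution limit and polynomial below it, and a damped Gauss-Newton method is optimal (Theorem~\ref{th:comp}).
\end{enumerate}

The lower bounds use functions that reveal one coordinate per evaluation, composed with a random rotation. This technique comes from \cite{NY,WS} and, for stationary points, from Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Yudin and Gasnikov \cite{YG} recently used such chains to obtain lower bounds for methods of Gauss-Newton type that obey a span condition. The chain of \cite{CDHS} does not give the sharp bound here: with $T$ links, the $p$-H\"older constant of its gradient grows at least like $T^{(1-p)/2}$. We replace it by a self-similar chain whose H\"older constant is independent of its length (Lemma~\ref{lem:chain}). Its scaling is in the spirit of Whitney's example \cite{W}.

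Section~\ref{sec:semi} contains the semi-local theorem, and Section~\ref{sec:sharp} its sharpness. The H\"older case is treated in Section~\ref{sec:holder}, and Section~\ref{sec:fr} concludes.

\subsection{Notation and auxiliary results}
We write $B(a,\delta)$ and $B[a,\delta]$ for open and closed balls, and $A^\dagger=(A^*A)^{-1}A^*$ for an injective operator $A$ with closed image. A {\it majorant function} is a continuously differentiable $f:[0,\infty)\to\R$ such that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
We put $\omega(t):=f'(t)+1$ and $W(t):=\int_0^t\omega$. Then $W$ is convex and $W(t)\le t\omega(t)$. If \eqref{eq:MC} holds on a convex set, integration along segments gives
\begin{equation}\label{eq:taylor}
\beta\|F(y)-F(x)-F'(x)(y-x)\|\le W(\|y-x\|)
\end{equation}
on that set. If $f'$ is concave, then $\omega(t)/t$ is nonincreasing, and hence
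\begin{equation}\label{eq:conc}
\min\{t,r\}\le r\,\omega(t)/\omega(r),\qquad t\ge0,\ r>0.
\end{equation}
We fix a smooth nondecreasing $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and set $\zeta:=1-\chi$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $p$ when a H\"older exponent $p$ is present, and are absolute otherwise.

\section{Semi-local analysis for inexact Gauss-Newton like methods}\label{sec:semi}
We state the semi-local theorem first. We then study its scalar sequence, relate $f$ to $F$, and estimate the iterates.

\begin{theorem}\label{th:semi}
Let $x_0\in\Omega$ and let $F'(x_0)$ be injective with closed image. Take $\beta\ge\|F'(x_0)^\dagger\|$, a positive $\eta\ge\|S_F(x_0)\|$ and $0\le\theta<1$, and set
$$
D:=B[x_0+S_F(x_0),\eta],\qquad c_0:=\beta\|F(x_0)+F'(x_0)S_F(x_0)\|.
$$
Suppose that $D\subset\Omega$, that \eqref{eq:MC} holds on $D$ for a majorant function $f$, and that
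\begin{equation}\label{eq:K}
20\,\omega(2\eta)(\eta+c_0)\le(1-\theta)\eta.
\end{equation}
Let $c_*:=\beta\inf_D\|F\|$ and take any $c\in[c_*,c_0+\eta]$; the value $c=c_0+W(\eta)$ is always admissible. Put $b:=1/(1-\omega(2\eta))$ and
$$
\psi(t):=bW(t)+b^2c\,\omega(t),\qquad t_0:=2\eta,\qquad t_{k+1}:=\theta t_k+(1+\theta)\psi(t_k).
$$
Then $S_F$ is defined on $D$, and $\{t_k\}$ decreases to a limit $t_*$ with
\begin{equation}\label{eq:tstar}
t_*\le r_f\big(3c/(1-\theta)\big),\qquad\mbox{and}\qquad t_*\le r_f\big((1+4\omega(2\eta))c\big)\ \mbox{ if }\theta=0.
\end{equation}
Moreover, there is $\bar x\in D$ with the following properties.
\begin{itemize}
\item[(i)] Every sequence \eqref{eq:method} starting at $x_0$ stays in $D$ and satisfies
$$
\|x_k-\bar x\|\le t_k,\qquad\|S_F(x_k)\|\le2t_k,\qquad k=0,1,\ldots.
$$
\item[(ii)] Every least-squares solution in $D$ lies in $B[\bar x,t_*]$. Every minimizer of $\|F\|$ on $D$ is a least-squares solution and may be taken as $\bar x$.
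\item[(iii)] If $t_*=0$, which holds when $c=0$ or $f'$ is convex, then $x_k\to\bar x$. In this case $\bar x$ minimizes $\|F\|$ on $D$ and is the only least-squares solution in $D$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:incl}
Write $M=F'(x_k)^*F'(x_k)$. The steps in \cite{G2} solve $BS_k=-F'(x_k)^*F(x_k)+r_k$, where $\|B^{-1}M\|\le\omega_1$, $\|B^{-1}M-I\|\le\omega_2$, $\|Pr_k\|\le\theta_k\|PMS_F(x_k)\|$ and $\theta_k\,{\rm cond}(PM)\le\vartheta$. Since
$$
S_k-S_F(x_k)=(B^{-1}M-I)S_F(x_k)+B^{-1}M(PM)^{-1}Pr_k,
$$
they satisfy \eqref{eq:method} with $\theta=\omega_1\vartheta+\omega_2$, which is less than $1$ in \cite{G2}.
\end{remark}

For the rest of this section the hypotheses of Theorem~\ref{th:semi} are in force. Replacing $F$ by $\beta F$, we assume $\beta=1$. Note that $x_0\in D$, $\omega(2\eta)\le1/20$ and $b\le20/19$. Applying \eqref{eq:taylor} to $x_0$ and the center of $D$ gives $c_*\le c_0+W(\eta)\le c_0+\eta$, as claimed.

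\subsection{Preliminary results}
\subsubsection{The scalar sequence}
\begin{proposition}\label{pr:t}
The sequence $\{t_k\}$ is decreasing, $\psi(t_k)\le t_k$, and \eqref{eq:tstar} holds. If $c=0$ or $f'$ is convex, then $t_*=0$.
\end{proposition}
\begin{proof}
Let $w=\omega(2\eta)$. By \eqref{eq:K},
$$
\psi(2\eta)\le w\,[2b\eta+b^2(c_0+\eta)]\le4w(\eta+c_0)\le(1-\theta)\eta/5.
$$
Thus $t_1<t_0$. As $\psi$ is increasing, $\{t_k\}$ decreases, which forces $\psi(t_k)\le t_k$. The limit satisfies $(1-\theta)t_*=(1+\theta)\psi(t_*)$. Using $W(t_*)\le wt_*$, we get
$$
t_*\le\frac{(1+\theta)b^2}{1-\theta-(1+\theta)bw}\,c\,\omega(t_*).
$$
The fraction is at most $3/(1-\theta)$, because $w\le(1-\theta)/20$. For $\theta=0$ it equals $1/[(1-w)(1-2w)]\le1+4w$. This proves \eqref{eq:tstar}. If $c=0$ or $f'$ is convex, then $\psi$ is convex. Hence $\psi(t)\le(1-\theta)t/10$ on $[0,2\eta]$, and $t_*=0$.
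\end{proof}

\subsubsection{The majorant function and the Gauss-Newton map}
For $x\in D$ and $u\in\X$, condition \eqref{eq:MC} gives $\|F'(x)u\|\ge(1-\omega(2\eta))\|u\|$. So $F'(x)$ is injective with closed image, $\|F'(x)^\dagger\|\le b$ and $\|(F'(x)^*F'(x))^{-1}\|\le b^2$. Define
$$
G(x):=x+S_F(x),\qquad R(x):=F(x)+F'(x)S_F(x).
$$
Then $F'(x)^*R(x)=0$ and $\|F(x)\|^2=\|R(x)\|^2+\|F'(x)S_F(x)\|^2$. The next estimate is the usual one of the local theory \cite{DS}, written at a point $z$ that need not be stationary.

\begin{lemma}\label{lem:G}
For $x,z\in D$ and $t=\|x-z\|$,
\begin{equation}\label{eq:G}
\|G(x)-G(z)\|\le bW(t)+\omega(t)\big(b\|S_F(z)\|+b^2\|R(z)\|\big).
\end{equation}
In particular, $\|G(x)-G(x_0)\|\le(1-\theta)\eta/5$, and $G(D)\subset D$.
\end{lemma}
\begin{proof}
With $E=F(z)-F(x)-F'(x)(z-x)$, we have
$$
G(x)-G(z)=F'(x)^\dagger\big[E+(F'(z)-F'(x))S_F(z)-R(z)\big].
$$
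Also $F'(x)^\dagger R(z)=(F'(x)^*F'(x))^{-1}(F'(x)-F'(z))^*R(z)$. So \eqref{eq:G} follows from \eqref{eq:MC} and \eqref{eq:taylor}. For $z=x_0$, its right-hand side is at most $\omega(2\eta)(3b\eta+b^2c_0)\le(1-\theta)\eta/5$. Finally, $G(x_0)$ is the center of $D$.
\end{proof}

\begin{lemma}\label{lem:desc}
Let $x\in D$, $F(x)\ne0$, $s=\|S_F(x)\|$, $v=\|F'(x)S_F(x)\|$ and $0\le\tau\le1$. Then $s\le\min\{2\eta,bv\}$, $x+\tau S_F(x)\in D$, and
\begin{equation}\label{eq:desc}
\|F(x+\tau S_F(x))\|\le\|F(x)\|-\frac{\tau v^2}{2\|F(x)\|}+W(\tau s).
\end{equation}
Consequently, if $z_j\in D$ and $\|F(z_j)\|\to c_*$, then $S_F(z_j)\to0$.
\end{lemma}
\begin{proof}
The first two claims hold because $x,G(x)\in D$ and $\|F'(x)^\dagger\|\le b$. Next,
$$
\|F(x)+\tau F'(x)S_F(x)\|^2=\|F(x)\|^2-\tau(2-\tau)v^2\le\|F(x)\|^2-\tau v^2,
$$
which together with \eqref{eq:taylor} gives \eqref{eq:desc}. Suppose that $\|S_F(z_j)\|\ge s_0>0$ along a subsequence, and let $M=\sup_j\|F(z_j)\|$. A step with parameter $\tau$ from these points lowers $\|F\|$ by at least $\tau[s_0^2/(2b^2M)-2\eta\,\omega(2\eta\tau)]$. For a fixed small $\tau$ this is a positive constant, contradicting $\|F(z_j)\|\to c_*$.
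\end{proof}

\subsection{The inexact Gauss-Newton like sequence}
\begin{proof}[Proof of Theorem~\ref{th:semi}]
A minimizer need not exist, so we measure distances to a minimizing sequence. Fix $z_j\in D$ with $\|F(z_j)\|\to c_*$, converging weakly to some $\bar x\in D$, and put
\begin{equation}\label{eq:d}
d(x):=\limsup_{j\to\infty}\|x-z_j\|.
\end{equation}
Then $\|x-\bar x\|\le d(x)\le2\eta$ on $D$. We have $S_F(z_j)\to0$ and $\|R(z_j)\|\le\|F(z_j)\|$. Hence \eqref{eq:G} with $z=z_j$ gives
\begin{equation}\label{eq:dG}
d(G(x))\le\psi(d(x)),\qquad x\in D.
\end{equation}
If $x_k\in D$, then \eqref{eq:method} implies, for every $z\in\X$,
$$
\|x_{k+1}-z\|\le(1+\theta)\|G(x_k)-z\|+\theta\|x_k-z\|.
$$
With $z=G(x_0)$, Lemma~\ref{lem:G} shows that $x_{k+1}\in D$. With $z=z_j$, inequality \eqref{eq:dG} and induction show that $d(x_k)\le t_k$. Then $\|S_F(x_k)\|\le d(x_k)+d(G(x_k))\le2t_k$, and (i) is proved.

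A least-squares solution $z\in D$ is fixed by $G$. The same induction, applied to the constant sequence $z$, gives $d(z)\le t_*$. If $z$ is a minimizer, we may take $z_j=z$ for all $j$, and Lemma~\ref{lem:desc} gives $S_F(z)=0$. This proves (ii).

If $t_*=0$, then $d(\bar x)\le\|\bar x-x_k\|+d(x_k)\to0$. So $z_j\to\bar x$ in norm and $\bar x$ is a minimizer. The remaining statements follow from (i), (ii) and Proposition~\ref{pr:t}.
\end{proof}

\section{Sharpness of the semi-local analysis}\label{sec:sharp}
Theorem~\ref{th:semi} asserts neither existence nor convergence when $t_*>0$. We now show that these conclusions cannot be added, and that other methods do not improve on the radius $t_*$.

Call $(F,x_0)$ {\it normalized} if $F:\X\to\Y$ satisfies \eqref{eq:MC} on all of $\X$ with $\beta=1$, and $F'(x_0)$ is injective with closed image and $\|F'(x_0)^\dagger\|\le1$. For such a pair, $\|S_F(x_0)\|$ and $c_0$ are at most $\|F(x_0)\|$. So Theorem~\ref{th:semi} applies with $\theta=0$ whenever $\|F(x_0)\|\le\eta$ and $\omega(2\eta)\le1/40$.

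\begin{theorem}\label{th:no}
Let $f$ be a majorant function with $f'$ concave. The following are equivalent.
\begin{itemize}
\item[(a)] The ratio $\omega(t)/t$ is bounded, that is, $f'$ is Lipschitz.
\item[(b)] There is $c>0$ such that $F$ has a least-squares solution for every normalized pair with $\|F(x_0)\|\le c$, in any Hilbert spaces.
\item[(c)] There is $c>0$ such that the Gauss-Newton method converges from $x_0$ for every normalized pair with $F:\R\to\R^2$ and $\|F(x_0)\|\le c$.
\end{itemize}
\end{theorem}

A {\it method} on $\R^n$ generates points $y_1,y_2,\ldots$, where $y_j$ is a measurable function of a random seed and of $F(y_i)$, $F'(y_i)$ for $i<j$. For $0\le c\le\eta$ and $\omega(2\eta)\le1/40$, let $\mathcal F_n(\eta,c)$ be the set of maps $F:\R^n\to\R^{n+1}$ such that $(F,0)$ is normalized, $\|F(0)\|\le\eta$ and $c_*\le c$.

\begin{theorem}\label{th:res}
There is an absolute constant $C_0\ge40$ with the following property. Let $f$ be a majorant function with $f'$ concave, and let $c>0$ satisfy $\omega_c:=\omega(2c)<1/C_0$.
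\begin{itemize}
\item[(a)] Every $F\in\mathcal F_n(c,c)$ has a least-squares solution $z$ such that the Gauss-Newton iterates from $0$ satisfy $\|x_k-z\|\le t_k$. Here $\{t_k\}$ depends only on $f$ and $c$, and
$$
\lim_{k\to\infty}t_k\le r_f\big((1+4\omega_c)c\big).
$$
\item[(b)] For every $N$ there is $n$ such that, for every method on $\R^n$, the following holds for some $F\in\mathcal F_n(c,c)$. With probability at least $1/2$,
$$
\|y_j-z\|\ge r_f\big((1-C_0\omega_c)c\big)
$$
for all $j\le N$ and all least-squares solutions $z$ of $F$.
\end{itemize}
\end{theorem}

\subsection{Preliminary results}
\subsubsection{Systems with a prescribed objective function}
\begin{lemma}\label{lem:real}
Let $c>0$, and let $h:\X\to\R$ be continuously differentiable with $|h|\le\kappa c^2$, $\kappa\le1/4$, and $\|\nabla h\|\le M\le c/2$. Define $F_h:\X\to\X\times\R$ by
$$
F_h(x):=\Big(x,\sqrt{c^2+2h(x)}\Big).
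$$
Then $\|F_h'(x)^\dagger\|\le1$, $F_h'(x)^*F_h(x)=x+\nabla h(x)$, $\|S_{F_h}(x)\|\ge\|x+\nabla h(x)\|/2$, and
$$
c\,\|F_h'(x)-F_h'(y)\|\le(1+2\kappa)\|\nabla h(x)-\nabla h(y)\|+3M\min\{M\|x-y\|/c^2,\,2\kappa\}.
$$
\end{lemma}
\begin{proof}
Let $H=\sqrt{c^2+2h}$. Then $\nabla H=\nabla h/H$, $H\ge c/\sqrt2$ and $c/H\le1+2\kappa$. The operator $F_h'^*F_h'=I+\nabla H\otimes\nabla H$ lies between $I$ and $2I$, and the first three claims follow. The last one follows from $|1/H(x)-1/H(y)|\le3|h(x)-h(y)|/c^3$.
\end{proof}

\subsubsection{Hidden directions}
Fix $T\ge1$ and $\delta',R'>0$. For an $n\times T$ matrix $U$ with orthonormal columns $u_1,\ldots,u_T$, and $1\le j\le T$, define the open set
$$
A_j(U):=\{x\in\R^n:\ \|x\|>R',\ \mbox{ or }\ |\ip{u_i}{x}|<\delta'\mbox{ for all }i\ge j\}.
$$
Consider a family of continuously differentiable maps $h_U$ on $\R^n$, given for all $n\ge T$ and all $U$. We call it {\it hidden} if, for each $j$, the map $h_U$ agrees on $A_j(U)$ with a continuously differentiable map $h_U^j$ that depends only on $u_1,\ldots,u_j$. The dependence on $U$ is assumed measurable. The next lemma is the standard argument of \cite{CDHS,WS}.

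\begin{lemma}\label{lem:hide}
Given a hidden family, let $n$ be large enough. For every method using values and derivatives of $h_U$, there is $U$ such that $y_1,\ldots,y_T\in A_T(U)$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Choose $U$ uniformly at random. Let $\tilde y_1,\ldots,\tilde y_T$ be the points generated when the $j$-th evaluation is answered with $h^j_U$. Then $\tilde y_j$ is determined by the seed and $u_1,\ldots,u_{j-1}$. Given these, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality, the probability that $\tilde y_j\notin A_j(U)$ for some $j$ is at most $(TR'/\delta')^2/(n-T)$, which is at most $1/2$ for large $n$. Outside this event, induction gives $y_j=\tilde y_j\in A_j(U)\subset A_T(U)$ for all $j$. Averaging over $U$ finishes the proof.
\end{proof}

Since $F_h(x)$ and $F_h'(x)$ are computed from $h(x)$ and $\nabla h(x)$, the lemma also covers methods applied to $F_{h_U}$.

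\subsubsection{A self-similar chain}
\begin{lemma}\label{lem:chain}
Let $0<p<1$, let $L\ge0$ be an integer and put $\ell=2^{L/(1+p)}$. There are $T\ge2^L$, a vector $a\in\R^T$ with $3\ell\le\|a\|\le C\ell$, and a function $g:\R^T\to\R$ with Lipschitz gradient, such that:
\begin{itemize}
\item[(i)] $\|\nabla g(x)\|\le C\ell^p$ and $\|\nabla g(x)-\nabla g(y)\|\le C\|x-y\|^p$;
\item[(ii)] $\partial_ig(x)\ge0$, with equality if $x_i\ge a_i$;
\item[(iii)] $\|\nabla g(x)\|\ge1$ if $x_T\le2$;
\item[(iv)] $g(x)=g(x_1,\ldots,x_j,0,\ldots,0)$ if $|x_i|<1/2$ for all $i\ge j$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix smooth nondecreasing $\Phi,\Psi:\R\to[0,6]$, both constant on $[3,\infty)$, such that
$$
\Phi=0\mbox{ on }(-\infty,-3],\quad\Phi'=1\mbox{ on }[-2,2],\qquad\Psi=0\mbox{ on }(-\infty,1/2],\quad\Psi'=1\mbox{ on }[1,2].
$$
Let $\ell_k=2^{k/(1+p)}$. Start with $T_0=1$, $g_0=\Phi$, $\Delta_0=6$ and $a^0=3$. For $k\ge1$ put
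$$
T_k=2T_{k-1}+2,\qquad\Delta_k=2\Delta_{k-1}+18\ell_k,\qquad a^k=(a^{k-1},3\ell_k,a^{k-1},3\ell_k).
$$
Write a point of $\R^{T_k}$ as $(X,w,Y,w')$ with $X,Y\in\R^{T_{k-1}}$, and let $\bar X$, $\bar Y$ be the last coordinates of $X$, $Y$. Define
\begin{align}
g_k&=\zeta(w/\ell_k)\,g_{k-1}(X)+\chi(w/\ell_k)\,[\Delta_{k-1}+g_{k-1}(Y)]+\ell_k\Lambda_k,\label{eq:rec}\\
\Lambda_k&=\chi(\bar X/\ell_{k-1})\Phi(w/\ell_k)+\Psi(w/\ell_k)+\chi(\bar Y/\ell_{k-1})\Phi(w'/\ell_k).\nonumber
\end{align}
The two copies of $g_{k-1}$ double the length of the chain. They enter as a convex combination, so their H\"older constants do not add up.

By induction, $0\le g_k\le\Delta_k$, and $g_k$ satisfies (ii) with $a^k$. Since $p>0$, the series $\sum_k2^{-k}\ell_k$ converges, so $\Delta_k\le C2^k=C\ell_k^{1+p}$. Since $p<1$, the relation $\|a^k\|^2=2\|a^{k-1}\|^2+18\ell_k^2$ gives $3\ell_k\le\|a^k\|\le C\ell_k$.

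{\it Regularity.} Let $M_k=\sup\|\nabla g_k\|$, and let $m_k$ be the modulus of continuity of $\nabla g_k$. With each gradient placed in its block of coordinates,
\begin{align*}
\nabla g_k={}&\zeta(w/\ell_k)\nabla g_{k-1}(X)+\chi(w/\ell_k)\nabla g_{k-1}(Y)\\
&+\ell_k^{-1}\chi'(w/\ell_k)[\Delta_{k-1}+g_{k-1}(Y)-g_{k-1}(X)]\,e_w+\ell_k\nabla\Lambda_k,
\end{align*}
where $e_w$ is the unit vector of the coordinate $w$. Hence $M_k\le M_{k-1}+C\ell_k^p$, and so $M_k\le C\ell_k^p$. The same formula gives
$$
m_k(t)\le m_{k-1}(t)+C\Big(\frac{M_{k-1}}{\ell_k}+\frac{\Delta_{k-1}}{\ell_k^2}+\frac1{\ell_k}\Big)t\le m_{k-1}(t)+C\ell_k^{p-1}t.
$$
Summing over $k$ yields $m_L(t)\le Ct$. For $t\ge1$, let $j\le L$ be the largest index with $\ell_j\le t$. Then
$$
m_L(t)\le2M_j+Ct\sum_{j<k\le L}\ell_k^{p-1}\le Ct^p.
$$
Thus $g_L$ has a Lipschitz gradient and satisfies (i).

{\it Size of the gradient.} We claim that some partial derivative of $g_k$ is at least $1$ whenever all coordinates are at least $-2$ and the last one is at most $2\ell_k$. This is clear for $k=0$. For $k\ge1$, all terms in the formula for $\nabla g_k$ have nonnegative entries, and there are three cases.
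\begin{itemize}
\item Let $w\le\ell_k$. If $\bar X\le2\ell_{k-1}$, apply the induction hypothesis to $X$. Otherwise $\partial_wg_k\ge\Phi'(w/\ell_k)=1$.
\item Let $\ell_k\le w\le2\ell_k$. Then $\partial_wg_k\ge\Psi'(w/\ell_k)=1$.
\item Let $w\ge2\ell_k$. If $\bar Y\le2\ell_{k-1}$, apply the induction hypothesis to $Y$. Otherwise $\partial_{w'}g_k=\Phi'(w'/\ell_k)=1$.
\end{itemize}

{\it Chain property.} Suppose that the coordinates of index at least $j$ are smaller than $1/2$ in absolute value. If $j$ is an index of $X$, then \eqref{eq:rec} reduces to $g_{k-1}(X)$. If $j$ is the index of $w$, then $Y$ and $w'$ drop out. If $j$ is an index of $Y$, then $w'$ drops out and $Y$ enters only through $g_{k-1}(Y)$. So $g_k$ satisfies (iv), by induction.

{\it Negative coordinates.} Let $P(x)=\int_0^{\|x^-\|}\min\{s,1\}\,ds$, where $x^-_i=\min\{x_i+1,0\}$. Then $\nabla P(x)$ is the projection of $x^-$ on the unit ball. It is $1$-Lipschitz, its entries are nonpositive, and its $i$-th entry vanishes if $x_i\ge-1$. Its norm is at most $1$, and equals $1$ if some $x_i\le-2$. Therefore $g=g_L-P$, $a=a^L$ and $T=T_L$ have all the stated properties.
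\end{proof}

\subsection{Failure of existence and of convergence}
\begin{proof}[Proof of Theorem~\ref{th:no}]
Suppose $\omega(t)\le Kt$. Theorem~\ref{th:semi}(iii), with the majorant function $Kt^2/2-t$ and $\eta=c=1/(80K)$, gives (b) and (c).

Suppose now that (a) fails, so that $\omega(r)/r\to\infty$ as $r\to0$. Fix any $c>0$. Let $h_1$ be a smooth function that is bounded together with its first two derivatives, and put $h(x)=r^2h_1(x/r)$. For small $r$, Lemma~\ref{lem:real} and \eqref{eq:conc} give
$$
\|F_h'(x)-F_h'(y)\|\le\frac{C_1}{c}\min\{\|x-y\|,r\}\le\omega(\|x-y\|),
$$
where $C_1$ depends only on $h_1$. So $(F_h,x_0)$ is normalized for every $x_0$.

To refute (b) we use a multiplication operator without eigenvalues, as in Shkarin's counterexample to Rolle's theorem \cite{S}. Take $\X=L^2(0,1)$ and
$$
h_1(x)=-2\int_0^{\|x\|}s\zeta(s)\,ds+\zeta(\|x\|/2)\,q(x),\qquad q(x)=\frac12\int_0^1t\,(x(t)-1)^2dt-13.
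$$
As $q<0$ on $B[0,4]$, we have $h_1\le0$ and $\|F_h(0)\|\le c$. It remains to show that $x+\nabla h_1(x)$ never vanishes. For $\|x\|\ge2$,
$$
\ip{x+\nabla h_1(x)}{x}\ge\|x\|^2+\zeta(\|x\|/2)\int_0^1t\,(x(t)^2-x(t))\,dt\ge4-\frac18.
$$
For $\|x\|\le2$, the equation $x+\nabla h_1(x)=0$ reads $x(t)=t/(t+\mu)$, where $\mu=1-2\zeta(\|x\|)\in[-1,1]$. If $\mu<0$, this function is not in $L^2(0,1)$. If $\mu\ge0$, it has norm at most $1$, which forces $\mu=-1$. Hence $F_h$ has no least-squares solution.

To refute (c), take $\X=\R$ and $h_1(x)=8\int_0^{|x|}s\zeta(s)\,ds$. The function $S_{F_h}$ is odd and continuous, with $S_{F_h}(r)\le-9r/2$ and $S_{F_h}(2r)=-2r$. So $S_{F_h}(x_0)=-2x_0$ for some $x_0\in(r,2r)$, and the Gauss-Newton method alternates between $x_0$ and $-x_0$. For small $r$ we have $\|F_h(x_0)\|\le2c$, and $c$ was arbitrary.
\end{proof}

\begin{remark}
Existence also fails if \eqref{eq:MC} is strengthened to the form used in \cite{FS}, namely $\|F'(y)-F'(x)\|\le\omega(\|x\|+\|y-x\|)-\omega(\|x\|)$ on a fixed ball $B(0,R_0)$. In the example for (b), $F_h'$ is constant outside $B(0,4r)$ and has a Lipschitz constant $M$ independent of $r$. The slopes of $\omega$ exceed $M$ near $0$, which settles the case $\|x\|\le8r$ for small $r$. If $8r\le\|x\|\le R_0$, only points with $\|y\|\le4r$ matter. For them the left-hand side is at most $4Mr$, and the right-hand side is at least $\omega(3\|x\|/2)-\omega(\|x\|)\ge4Mr$ for small $r$.
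\end{remark}

\subsection{The resolution limit}
\begin{proof}[Proof of Theorem~\ref{th:res}]
Part (a) is Theorem~\ref{th:semi} with $\eta=c$ and $\theta=0$, since $D$ is compact.

For (b), let $r=r_f((1-C_0\omega_c)c)$ and assume $r>0$. By concavity, $c\,\omega(t)\le t\,\omega(c)<t$ for $t\ge c$. Hence $r<c$, and
\begin{equation}\label{eq:r}
r\le(1-C_0\omega_c)\,c\,\omega(r),\qquad r/c\le\omega_c.
\end{equation}
We make the objective function almost flat along a hidden segment of length about $r$, and place a long chain at its entrance.

{\it Construction.} Take $g$, $a$ and $T\ge N$ from Lemma~\ref{lem:chain} with $p=1/2$. Put $\delta=\omega_cr$ and $\lambda=\delta/(2\|a\|)$. Let $\pi$ be a smooth function with $\pi=0$ on $(-\infty,\lambda]$, $\pi'>0$ on $(\lambda,r+\delta)$ and $\pi'=0$ on $[r+\delta,\infty)$. Set
$$
\hat g(x)=g(U^*x/\lambda)-\min_{B[0,8r/\lambda]}g+\pi(\ip{u_T}{x}),\qquad\hat a=\lambda Ua+(r+\delta)u_T.
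$$
Then $\hat g\ge0$ on $B[0,8r]$. By Lemma~\ref{lem:chain}(ii), (iii) and the choice of $\pi$,
\begin{equation}\label{eq:star}
\ip{\nabla\hat g(x)}{\hat a-x}>0\qquad\mbox{whenever }\ip{u_T}{x}<r+\delta.
\end{equation}
Let $Q$ be the convex hull of $B[0,\delta]\cup\{\hat a\}$, and let $P_Q$ be the projection on it. Then $Q\subset B[0,r+2\delta]$, and $Q$ has diameter at most $r+3\delta$. The function $q(x)=\frac12\dist(x,Q)^2-\frac12\|x\|^2$ is nonpositive, with $\nabla q=-P_Q$. Put
$$
\sigma(s)=\int_0^s\zeta\Big(\frac{|\tau|}{cr}\Big)d\tau,\qquad h_U(x)=\sigma(q(x))-\alpha\,\zeta\Big(\frac{\|x\|}{4r}\Big)\hat g(x).
$$
Choose $\alpha>0$, independently of $n$ and $U$, so small that the last term is bounded by $cr$ and its gradient is bounded by $\delta$ and is $\omega_c$-Lipschitz.

{\it Majorant condition.} We have $-3cr\le h_U\le0$ and $\|\nabla h_U\|\le2r$. The gradient of $\sigma\circ q$ is $-\sigma'(q)P_Q$. It takes its values in $-Q$ and is $(1+Cr/c)$-Lipschitz. With $t=\|x-y\|$, it follows that
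$$
\|\nabla h_U(x)-\nabla h_U(y)\|\le(1+C\omega_c)\min\{t,r\}.
$$
Apply Lemma~\ref{lem:real} with $\kappa=3r/c$ and $M=2r$, and then \eqref{eq:conc} and \eqref{eq:r}. For $F=F_{h_U}$ this gives
$$
\|F'(x)-F'(y)\|\le\frac{1+C\omega_c}{c}\min\{t,r\}\le(1+C\omega_c)(1-C_0\omega_c)\,\omega(t).
$$
The constant $C$ does not depend on $C_0\ge40$. Taking $C_0\ge C$, and noting that $\|F(0)\|\le c$, we obtain $F\in\mathcal F_n(c,c)$.

{\it Location of the solutions.} A least-squares solution satisfies $z=-\nabla h_U(z)$, so $\|z\|\le2r$. On $B[0,4r]$ we have $|q|\le8r^2\le cr$. Therefore $z-P_Qz=\alpha\nabla\hat g(z)$. Since $\hat a\in Q$, we have $\ip{z-P_Qz}{\hat a-z}\le0$. By \eqref{eq:star}, it follows that $\ip{u_T}{z}\ge r+\delta$.

{\it The family is hidden.} Let $\delta'=\min\{\lambda/2,\delta^2/(4r)\}$, and take $R'\ge8r$ with $\delta R'-\delta^2/2\ge2cr$. Define $h_U^j$ by replacing $Q$ by $B[0,\delta]$, deleting $\pi$, and replacing $u_i$ by $0$ for $i>j$. If $\|x\|>R'$, then $q(x)\le-2cr$ for either convex set, so $h_U(x)=h^j_U(x)=\sigma(-2cr)$. If $|\ip{u_T}{x}|<\delta'$ and $\|x\|>\delta$, then
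$$
\ip{x}{\hat a}\le\delta\|x\|/2+\delta^2/2\le\delta\|x\|,
$$
so $\dist(x,Q)=\|x\|-\delta=\dist(x,B[0,\delta])$. For $\|x\|\le\delta$ both distances vanish. Together with Lemma~\ref{lem:chain}(iv), this shows that $h_U=h_U^j$ on $A_j(U)$.

Every point of $A_T(U)$ is at distance at least $r$ from every least-squares solution. Lemma~\ref{lem:hide} now gives (b).
\end{proof}

\section{Special case: the H\"older condition}\label{sec:holder}
Let $0<p<1$ and $f(t)=Kt^{p+1}/(p+1)-t$. Both bounds in Theorem~\ref{th:res} are then $(1+o(1))(Kc)^{1/(1-p)}$ as $c\to0$. So the Gauss-Newton method attains the best dimension-free precision, including its leading constant. The Gauss-Newton step can still be made arbitrarily small, and we now determine the cost of doing so.

After rescaling $x$ and $F$ we may assume $K=\beta=1$. Fix $\eta$ by $(2\eta)^p=1/40$. Let $N(c,\eps)$ be the least $N$ such that, for every $n$, some method achieves $\min_{j\le N}\|S_F(y_j)\|\le\eps$ with probability greater than $1/2$ for each $F\in\mathcal F_n(\eta,c)$.

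\begin{theorem}\label{th:comp}
Let $0\le c\le\eta$, $0<\eps\le\eta$ and $r=c^{1/(1-p)}$. Then
$$
C^{-1}\Big[\log\log\frac1\eps+\Big(\frac r\eps\Big)^{(1+p)/p}\Big]\le N(c,\eps)\le C\Big[\log\log\frac1\eps+\Big(\frac r\eps\Big)^{(1+p)/p}\Big].
$$
The upper bound is attained by the damped Gauss-Newton method
\begin{equation}\label{eq:damp}
x_{k+1}=x_k+\tau_kS_F(x_k),\qquad\tau_k=\min\bigg\{1,\Big(\frac{\|F'(x_k)S_F(x_k)\|^2}{4\|F(x_k)\|\,\|S_F(x_k)\|^{1+p}}\Big)^{1/p}\bigg\},
\end{equation}
stopped when $\|S_F(x_k)\|\le\eps$. For this method, the bound holds for every map between Hilbert spaces that satisfies the hypotheses of Theorem~\ref{th:semi} with these $f$, $\eta$, $c$, and with $\beta=1$, $\theta=0$.
\end{theorem}

The step sizes use neither $c$ nor $\eps$, and the bound does not involve the condition number of $F'$.

\subsection{The upper bound}
At an iterate $x$, write $s=\|S_F(x)\|$, $v=\|F'(x)S_F(x)\|$, $\rho=\|R(x)\|$, and $d=d(x)$ as in \eqref{eq:d}. By Lemma~\ref{lem:desc}, the iterates stay in $D$, and each step lowers $\|F\|$ by at least $\tau v^2/(4\|F(x)\|)$. We have $s^p,d^p\le1/40$ and $b\le40/39$. Moreover,
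\begin{equation}\label{eq:aux}
\rho\le c_*+d^{1+p},\qquad d\le2s+Cr.
\end{equation}
The first inequality follows from $\rho\le\|F(x)+F'(x)(z_j-x)\|$ and \eqref{eq:taylor}. For the second, \eqref{eq:dG} gives $d\le s+\psi(d)\le s+d/4+2cd^p$, and $2cd^p\le d/4$ when $d\ge8^{1/(1-p)}r$. We shall also use that $r=cr^p\le c$.

{\it The scalar sequence.} We have $t_{k+1}\le3t_k^p\max\{t_k,c\}$. While $t_k\ge c$, this gives $3t_{k+1}^p\le(3t_k^p)^{1+p}$, with $3t_0^p<1/2$. So $t_k\le\max\{c,\eps/2\}$ after $C\log\log(1/\eps)$ steps. If $c>\eps/2$, put $\bar r=(3c)^{1/(1-p)}$. From then on $t_{k+1}/\bar r\le(t_k/\bar r)^p$, and $\log(c/\bar r)\le C\log(1/\eps)$. In all cases there is an index $k_0\le C\log\log(1/\eps)$ with $t_{k_0}\le\max\{\eps/2,Cr\}$.

{\it First phase.} Suppose that the method has not stopped by iteration $k_0$. We claim that
\begin{equation}\label{eq:gap}
\|F(x_{k_0+1})\|\le c_*+Cr^{1+p}.
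\end{equation}
If $\tau_k=1$ for all $k\le k_0$, the proof of Theorem~\ref{th:semi} gives $d\le t_{k_0}$ and $\eps<s\le2t_{k_0}$ at $x_{k_0}$. Hence $d,s\le Cr$. Since $\|F(x_{k_0+1})\|\le\rho+W(s)$, the claim follows from \eqref{eq:aux}.

Otherwise, consider an iterate $x=x_k$ with $k\le k_0$ and $\tau_k<1$. There
$$
v^2<4\|F(x)\|s^{1+p}\le4(v+\rho)s^{1+p}\le v^2/2+4\rho s^{1+p}.
$$
Since $s\le bv$, this gives $s\le9\rho s^p$. By \eqref{eq:aux}, $\rho\le Cc+s/20$. Therefore $s\le Ccs^p$, so $s\le Cr$ and $d\le Cr$. Finally,
$$
\|F(x)\|\le\rho+v^2/\|F(x)\|\le c_*+d^{1+p}+4s^{1+p}\le c_*+Cr^{1+p},
$$
and \eqref{eq:gap} follows because $\|F(x_k)\|$ decreases.

{\it Second phase.} If $c=0$, then \eqref{eq:gap} stops the method. If $c>0$, all later iterates have $\|F\|\le Cc$, and the total remaining decrease of $\|F\|$ is at most $Cr^{1+p}=Cr^2/c$. While $s>\eps$, we have
$$
\frac{v^2}{\|F(x)\|}\ge\frac{s^2}{Cc}\ge\frac{\eps^2}{Cc},\qquad\tau\ge C^{-1}\min\big\{1,(\eps/r)^{(1-p)/p}\big\}.
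$$
So the number of remaining steps is at most
$$
C(r/\eps)^2\max\{1,(r/\eps)^{(1-p)/p}\}\le C\big[1+(r/\eps)^{(1+p)/p}\big].
$$
As $\log\log(1/\eps)>1$, the upper bound is proved.

\subsection{The lower bound}
\begin{lemma}\label{lem:embed}
Let $0<\eps\le\tilde r$. There is a hidden family $h_U:\R^n\to(-\infty,0]$ with $T\ge\frac12(\tilde r/\eps)^{(1+p)/p}$ such that
$$
|h_U|\le C\tilde r^2,\qquad\|\nabla h_U\|\le C\tilde r,\qquad\|\nabla h_U(x)-\nabla h_U(y)\|\le C\tilde r^{1-p}\|x-y\|^p,
$$
and $\|x+\nabla h_U(x)\|>2\eps$ on $A_T(U)$.
\end{lemma}
\begin{proof}
Put $\lambda=\tilde r(\eps/\tilde r)^{1/p}\le\tilde r$. Apply Lemma~\ref{lem:chain} with the largest $L$ for which $\lambda\ell\le\tilde r$. Then $T$ is as stated and $\lambda\ell>\tilde r/2$. So $\varrho:=2\lambda\|a\|$ satisfies $3\tilde r<\varrho\le C\tilde r$. Define $\hat a=\lambda Ua$ and
\begin{align*}
\hat g(x)&=9\eps\lambda\Big[g(U^*x/\lambda)-\min_{B[0,4\varrho/\lambda]}g\Big],\\
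h_U(x)&=-\int_0^{\|x\|}s\,\zeta(s/\varrho)\,ds-\zeta\Big(\frac{\|x\|}{2\varrho}\Big)\hat g(x).
\end{align*}
By Lemma~\ref{lem:chain}(i), $\|\nabla\hat g\|\le C\eps\ell^p\le C\tilde r$, and $\nabla\hat g$ has H\"older constant $C\eps\lambda^{-p}=C\tilde r^{1-p}$. Also $0\le\hat g\le C\tilde r^2$ on $B[0,4\varrho]$. The bounds on $h_U$ follow by the product rule. By Lemma~\ref{lem:chain}(iv), the family is hidden with $\delta'=\lambda/2$ and $R'=4\varrho$.

Let $x\in A_T(U)$ and $V=x+\nabla h_U(x)$. Since $\zeta'\le0$,
$$
V=\mu x-\zeta\Big(\frac{\|x\|}{2\varrho}\Big)\nabla\hat g(x),
$$
where $\mu\ge\chi(\|x\|/\varrho)$, and $\mu=0$ if $\|x\|\le\varrho$. By Lemma~\ref{lem:chain}(ii), $\ip{\nabla\hat g(x)}{\hat a-x}\ge0$. For $\|x\|\ge\varrho=2\|\hat a\|$, this gives $\ip{V}{x-\hat a}\ge\mu\|x\|^2/2$, while $\|x-\hat a\|\le3\|x\|/2$. Thus $\|V\|\ge\mu\|x\|/3$ in all cases. If $\|x\|\ge2\varrho$, then $\|V\|\ge2\varrho/3>2\eps$. If $\|x\|\le2\varrho$, then Lemma~\ref{lem:chain}(iii) gives $9\eps\le\|\nabla\hat g(x)\|\le\|V\|+\mu\|x\|\le4\|V\|$.
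\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:comp}]
It suffices to treat the two terms separately. Since $N(c,\eps)\ge1$, we may assume in each case that the term exceeds a large constant.

{\it The polynomial term.} Let $\tilde r=(\gamma c)^{1/(1-p)}\le\gamma c$, where $\gamma\in(0,1)$ is small and depends only on $p$. We may assume $\eps\le\tilde r$. Take $h_U$ from Lemma~\ref{lem:embed} and $F=F_{h_U}$. Lemma~\ref{lem:real} applies with $\kappa=C\tilde r^2/c^2$ and $M=C\tilde r$. With $t=\|x-y\|$, it gives
$$
c\,\|F'(x)-F'(y)\|\le C\tilde r^{1-p}t^p+C\min\{t,\tilde r\}\le C\gamma c\,t^p.
$$
Also $c_*\le\|F(0)\|\le c$. So $F\in\mathcal F_n(\eta,c)$ for small $\gamma$, and $\|S_F\|>\eps$ on $A_T(U)$. Lemma~\ref{lem:hide} yields $N(c,\eps)>T\ge C^{-1}(r/\eps)^{(1+p)/p}$.

{\it The doubly logarithmic term.} We use nested perturbations, a classical device \cite{NY}. Let $\delta_0\le\eta$ be small, depending only on $p$. Put $\delta_i=\delta_{i-1}^2$, and let $T$ be the largest index with $\delta_T>\eps$. Then $T\ge\log_2\log(1/\eps)-C$. With $\xi_0=0$ and $\xi_i=\xi_{i-1}+4\delta_iu_i$, define
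$$
F_U(x)=\Big(x-\sum_{i=1}^T4\delta_i\,\zeta\Big(\frac{\|x-\xi_{i-1}\|}{\delta_{i-1}}\Big)u_i,\ 0\Big).
$$
The derivative of the $i$-th summand has norm at most $C\delta_{i-1}$ and H\"older constant at most $C\delta_{i-1}^{1-p}$. For small $\delta_0$, these bounds add up to at most $1/2$ and $1$, respectively. Also $\|\xi_T-\xi_{i-1}\|\le\delta_{i-1}$ for all $i$, so $F_U(\xi_T)=0$. It follows that $\|S_{F_U}(x)\|\ge\|x-\xi_T\|/3$.

If $|\ip{u_i}{x}|<\delta_T$ for all $i\ge j$, then $\|x-\xi_i\|\ge3\delta_i$ for all $i\ge j$, and the summands of index greater than $j$ vanish. So the family is hidden with $\delta'=\delta_T$ and $R'=1$, and $\|S_{F_U}\|\ge\delta_T>\eps$ on $A_T(U)$. Near $0$ we have $F_U(x)=(x-\xi_1,0)$, and $\xi_T\in B[\xi_1,\eta]$. Hence $F_U\in\mathcal F_n(\eta,0)\subset\mathcal F_n(\eta,c)$. Lemma~\ref{lem:hide} gives $N(c,\eps)>T$.
\end{proof}

The same construction shows that the order $\eps^{-(1+p)/p}$, known for gradient methods in nonconvex minimization \cite{CGT,Y}, cannot be improved independently of the dimension.

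\begin{corollary}
Let $0<p<1$ and $K,\Delta,\eps>0$, and let $n$ be large enough. Consider the functions $\varphi:\R^n\to\R$ with $\varphi(0)-\inf\varphi\le\Delta$ whose gradient is $p$-H\"older with constant $K$. Suppose that a method using values and gradients achieves $\min_{j\le N}\|\nabla\varphi(y_j)\|\le\eps$, with probability greater than $1/2$, for each of them. Then $N\ge C^{-1}\Delta K^{1/p}\eps^{-(1+p)/p}$.
\end{corollary}
\begin{proof}
The bound is invariant under rescaling $x$ and $\varphi$. So we may assume that $K=\Delta$ is a large constant depending on $p$, and then that $\eps\le1$. With the notation of the proof of Lemma~\ref{lem:embed} for $\tilde r=1$, take
$$
\varphi_U(x)=\varrho\int_0^{\|x\|}\chi(s/\varrho)\,ds-\zeta\Big(\frac{\|x\|}{2\varrho}\Big)\hat g(x).
$$
This is a hidden family of admissible functions. The gradient has the same form as $V$ there, now with $\mu\ge0$, and $\mu\|x\|\ge\varrho$ for $\|x\|\ge2\varrho$. Hence $\|\nabla\varphi_U\|\ge\min\{\varrho/3,9\eps/4\}>\eps$ on $A_T(U)$, and Lemma~\ref{lem:hide} applies.
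\end{proof}

\section{Final remarks}\label{sec:fr}
Under condition \eqref{eq:MC}, the semi-local question of \cite{G2} has a positive answer for zero-residual problems. For concave, non-Lipschitz $f'$ it has a negative answer in general, however small the residual. What remains true is convergence up to the resolution limit, which no method can improve with a dimension-independent number of evaluations.

The constant $20$ in \eqref{eq:K} has not been optimized. The lower bounds of Theorems~\ref{th:res} and~\ref{th:comp} let the dimension grow with the number of evaluations. We have not determined the complexity in a fixed dimension, or its exact order for majorant functions other than the H\"older ones.

\end{document}
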